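# The Price of Asynchrony in Type II Linearly Coupled Communication Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Type II linearly coupled games, which include flow control at a single server, Su and van der Schaar showed that users with suitable linear beliefs reach the Pareto boundary without exchanging messages. Their users update in lockstep. This paper studies what remains when each user alternates between measuring the state and acting on that measurement, with arbitrary delays. First, we construct periodic schedules under which best response diverges from a Pareto point, already with three users. Second, for the unconstrained Jacobi update with belief slopes no smaller than the true slopes, we give a condition for convergence under all schedules that is necessary and sufficient up to an absolute constant. Third, we prove a lower bound for all deterministic learning rules that settle at the conjectured best response when run alone, including nonlinear rules with unlimited memory. For $N\ge4$ equally weighted users with utility exponent $\beta\ge1$, the least response time compatible with convergence under all schedules is $\Theta(\beta\min\{\beta,N\})$ updates. For $N>\beta$ this is $\Theta(\beta^2)$, whereas a response time logarithmic in $\beta$ suffices in lockstep.

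## I. Introduction

Selfish users who share a communication resource tend to overuse it, and the usual remedies require them to exchange prices or other messages. Conjectural equilibrium (CE) offers another route, in which each user optimizes against a belief about how the network reacts to its action [1]–[3]. Su and van der Schaar [1] developed this approach for linearly coupled games. For their Type II games, they found the exact condition for convergence of best response and showed that it holds throughout the Pareto boundary. Their dynamics needs no messages, but all users must measure and act at the same stages. Users with different round-trip times and no means of communication cannot be expected to do so.

Earlier work on asynchronous iterations follows two main lines. The first allows every component of the information to be outdated separately. A linear iteration then converges under all schedules exactly when the entrywise absolute value of its matrix has spectral radius below one [4], [5]. For three or more equally weighted users at a Pareto point, this test fails at every stepsize once the utility exponent is moderately large. Its failure does not settle our question, because a user knows its own current action and measures the aggregate state at a single instant. Asynchronous greedy updates toward the Nash equilibrium of the flow control game were studied in [6].

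The second line obtains convergence from additional information about timing. The price dynamics of [7], [8] use, as we do, observations made since an agent's last update. They bound the time between updates and scale each step by the elapsed time. Other results use delay-dependent stepsizes [9] or randomly selected coordinates [10]. Guarantees that are independent of the delays are known for asynchronous stochastic gradient descent [11], [12], where each worker estimates the gradient for the whole iterate. Our users control one coordinate each, have no clock, and run at arbitrary relative speeds.

This paper determines the cost of that asynchrony up to absolute constants. The synchronous condition of [1] has the form $P<1$ for an explicit sum $P$. First, we show that the relevant asynchronous quantity is a product $P(1+H)$, where $H$ is a second explicit sum, and that some periodic schedule diverges if the product exceeds $4$. Second, we prove that every schedule converges if the product is at most $1/192$. Both results concern the unconstrained recursion of [1] with belief slopes no smaller than the true slopes. For a common exponent $\beta$, we also show that best response converges to every positive Pareto point if $\beta<3$, and can diverge with many users if $\beta>3+2\sqrt3$. Third, for equally weighted users with a common exponent, we show that nonlinearity and memory cannot avoid the resulting slowdown. Among deterministic rules that settle when run alone, the Jacobi update achieves the optimal order of response time, defined as the number of updates needed to react to a persistent signal.

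Section II describes the model. Section III treats best response and the Jacobi update. Section IV proves the lower bound for general rules, and Section V concludes.

## II. Game Model

### A. Type II Games with Linear Beliefs

Each user $n\in\mathcal N=\{1,\dots,N\}$ chooses an action $a_n$ and receives

$$u_n(\mathbf a)=a_n^{\beta_n}s(\mathbf a),\qquad s(\mathbf a)=\mu-\sum_{m}\tau_ma_m,$$

where all parameters are positive. Given a reference point $(\bar s_n,\bar a_n)$, the user believes that playing $a_n$ produces the state $\bar s_n-\lambda_n(a_n-\bar a_n)$. Its conjectured best response is

$$\frac{\beta_n(\bar s_n+\lambda_n\bar a_n)}{\lambda_n(1+\beta_n)}.$$

The *Jacobi update* moves a fraction $\epsilon_n\in(0,1]$ of the way to this action. *Best response* is the case $\epsilon_n=1$.

The CE is the solution of $\lambda_na_n=\beta_ns$, $n\in\mathcal N$. If $\lambda_n=\tau_n/\omega_n$ for positive weights $\omega_n$ summing to one, the CE is the Pareto point that maximizes $\sum_n\omega_n\log u_n$ [1]. We assume throughout that $\lambda_n\ge\tau_n$, which covers these beliefs and the Nash beliefs $\lambda_n=\tau_n$. Define

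$$c_n=\frac{\tau_n\beta_n}{\lambda_n},\quad \eta_n=\frac{\epsilon_n}{1+\beta_n},\quad \alpha_n=c_n\eta_n,\quad p_n=\frac{\alpha_n}{2-\eta_n},\quad h_n=\frac{c_n}{1+c_n}.$$

Our assumptions give $0<\alpha_n\le h_n$ and $\alpha_n\le2p_n$. We write $c(\mathcal U),p(\mathcal U),h(\mathcal U)$ for sums over $\mathcal U\subseteq\mathcal N$, and $C,P,H$ for the sums over all users.

The state at the CE is $s^*=\mu/(1+C)$. Let $x=s-s^*$, and call $y_n=\lambda_na_n/\beta_n-s^*$ the *level* of user $n$. Then

$$x+\sum_nc_ny_n=0. \tag{1}$$

On vectors $\mathbf z=(x,y_1,\dots,y_N)$ we use the inner product $\langle\mathbf z,\mathbf z'\rangle=xx'+\sum_nc_ny_ny_n'$. Equation (1) says that $\mathbf z$ is orthogonal to the all-ones vector $\mathbf 1$. The CE is $\mathbf z=\mathbf 0$.

### B. Asynchronous Schedules

**Definition 1.** A *schedule* assigns to each user its own infinite sequence of integer stages $0\le r_1<t_1\le r_2<t_2\le\cdots$. In its $j$th update, the user measures the state at stage $r_j$ and changes its action at stage $t_j$. Its action is constant otherwise. A dynamics is *asynchronously convergent* if it converges to the CE from every initial profile under every schedule.

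With the measured state and the current action as reference point, the Jacobi update becomes

$$y_n^{t_j}=y_n^{r_j}+\eta_n\bigl(x^{r_j}-y_n^{r_j}\bigr). \tag{2}$$

The synchronous schedule of [1] is $r_j=j-1$, $t_j=j$. We measure time in *rounds*. Set $T_0=0$, and let $T_k$ be the first stage such that every user has an update with $T_{k-1}\le r_j<t_j\le T_k$.

As in [1], actions are not clipped to a feasible set. Our divergent trajectories can start arbitrarily close to the CE, so clipping outside a neighborhood of the CE would not restore its stability.

### C. Illustrative Examples

In flow control, Definition 1 describes a source that learns the spare capacity from an acknowledgment, changes its rate, and waits for a measurement taken at the new rate before changing it again.

The classical test [4], [5] is sufficient for asynchronous convergence of (2). It asks for positive numbers $v_n$ with $\sum_mc_mv_m<(1+2c_n)v_n$ for all $n$. Such numbers exist exactly when

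$$\sum_n\frac{c_n}{1+2c_n}<1. \tag{3}$$

This covers all games with two users and all games with $C<1$. For $N\ge3$ equally weighted users with exponent $\beta$ at the Pareto point, (3) reads $\beta<N/(N-2)$, whatever the stepsizes.

## III. Asynchronous Best Response and Jacobi Update

### A. A Necessary Condition

We divide the users into a slow group and a fast group. The fast users carry the state a long way while dissipating little of $\|\mathbf z\|^2$. The slow users then act on their old measurements and push the state further in the same direction.

**Theorem 1.** Suppose that some partition $\mathcal N=\mathcal S\cup\mathcal F$ satisfies

$$p(\mathcal S)\bigl(1+h(\mathcal F)\bigr)>1. \tag{4}$$

Then there is a periodic schedule under which (2) diverges exponentially from almost every initial profile. Such a partition exists whenever $P(1+H)>4$.

*Proof:* Let $\mathbf d_n$ have $x$-entry $1$, $y_n$-entry $-1/c_n$, and zeros elsewhere. Then $\langle\mathbf d_n,\mathbf z\rangle=x-y_n$ and $\|\mathbf d_n\|^2=1/h_n$. The map $D_n\mathbf z=\langle\mathbf d_n,\mathbf z\rangle\mathbf d_n$ is self-adjoint, and an update measured at stage $r$ adds $-\alpha_nD_n\mathbf z^r$ to $\mathbf z$.

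Consider the following half-period. All users in $\mathcal S$ measure. The users in $\mathcal F$ take turns, each making $k$ consecutive updates. Finally, the users in $\mathcal S$ act. The resulting map is

$$\Phi_k=\prod_{n\in\mathcal F}(I-\alpha_nD_n)^k-\sum_{n\in\mathcal S}\alpha_nD_n.$$

Reversing the order of the turns gives the adjoint $\Phi_k^*$. Alternating the two orders therefore gives the period map $\Phi_k^*\Phi_k$, which fixes $\mathbf 1$. If $\|\Phi_k\|>1$, this map has an eigenvalue greater than one on $\mathbf 1^\perp$, as required.

Since $0<\alpha_n\le h_n$, the power $(I-\alpha_nD_n)^k$ tends to the orthogonal projection $I-h_nD_n$. It suffices to show that $\Phi=\lim_k\Phi_k$ has norm greater than one on $\mathbb R^{N+1}$.

Start with $x=0$. Choose the levels in $\mathcal F$ so that $y_n-x=1$ when the turn of user $n$ begins. Its projection raises $x$ by $h_n$ and lowers $\|\mathbf z\|^2$ by $h_n$.

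For $n\in\mathcal S$, choose $y_n=q_n/\alpha_n$ with $q_n=p_n/p(\mathcal S)$. This user's action raises $x$ by $q_n$ and changes $c_ny_n^2$ by $-2q_n^2/\alpha_n+q_n^2/c_n=-q_n^2/p_n$. Together, the slow users raise $x$ from $h(\mathcal F)$ to $h(\mathcal F)+1$. Hence

$$\|\Phi\mathbf z\|^2-\|\mathbf z\|^2=-h(\mathcal F)+\bigl(2h(\mathcal F)+1\bigr)-\frac1{p(\mathcal S)},$$

which is positive by (4).

Finally, for a uniformly random partition, the left side of (4) has mean

$$\sum_n\frac{p_n}2\Bigl(1+\frac{H-h_n}2\Bigr)\ge\frac{P(1+H)}4.\qquad\blacksquare$$

**Remark 1.** For best response, $P=\sum_n\tau_n\beta_n/(\lambda_n(1+2\beta_n))$. The synchronous condition $P<1$ of [1, Theorem 4] thus tests only the partition with $\mathcal F=\varnothing$. Take three users with $\beta_n=40$ and weights $(0.8,0.1,0.1)$, so that $(c_1,c_2,c_3)=(32,4,4)$. For $\mathcal S=\{1\}$, the left side of (4) is $\frac{32}{81}\cdot\frac{13}5=\frac{416}{405}>1$. The stability of the Pareto boundary in [1, Theorem 6] therefore does not extend to asynchronous play. By (3), three is the smallest number of users for which this happens.

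The arrangement of the fast users is borrowed from stepwise charging circuits [13], in which a ladder of capacitors moves a load voltage with little loss.

### B. A Sufficient Condition

We next show that no schedule moves the state much more cheaply than this ladder. Interpolate a trajectory continuously by letting the users who act at stage $t$ move linearly, one after another, during $[t-1,t]$. Let $n(t)$ denote the moving user, and define

$$A[t,t']=\int_t^{t'}\bigl|(x-y_{n(\cdot)})\dot x\bigr|,\qquad G[t,t']=\int_t^{t'}\bigl((x-y_{n(\cdot)})\dot x\bigr)_+.$$

Both integrands are zero when nobody moves. Since $\dot x=-c_n\dot y_n$ for the moving user,

$$\tfrac12\|\mathbf z(t')\|^2-\tfrac12\|\mathbf z(t)\|^2=2G[t,t']-A[t,t']. \tag{5}$$

Bounds on displacement in terms of dissipation have been studied for iterated projections [14]. We need one that allows stale moves and is linear in $H$.

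**Lemma 1.** Let $\kappa=32(1+3H)$. Then $(x(t')-x(t))^2\le\kappa A[t,t']$ for all $t\le t'$.

*Proof:* Place mass $c_n$ at the point $y_n(t)$. Cut the interval between $x(t)$ and $x(t')$ from left to right. After a cut at $\xi$, make the next cut at the first $\xi'$ for which $(\xi,\xi']$ has mass greater than $1/2$. If there is no such point in the interval, cut at its right end.

The interior of every piece has mass at most $1/2$. The function $c/(1+c)$ is increasing and subadditive, so every half-open piece except possibly the last contains users with $\sum h_n\ge1/3$. There are therefore at most $1+3H$ pieces.

For a piece $J$ of length $\ell_J$, let $\phi_J$ be the $C^1$ function that vanishes outside $J$ and has second derivative $1,-1,1$ on the first quarter, middle half, and last quarter of $J$. It is nonnegative, with maximum $\ell_J^2/16$ at the midpoint. Put

$$E_J=\phi_J(x)+\sum_nc_n\phi_J(y_n).$$

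At time $t$ we have $\phi_J(x)=0$, so $E_J\le\ell_J^2/32$. When $x$ passes the midpoint of $J$, we have $E_J\ge\ell_J^2/16$. Moreover,

$$\sum_J|\dot E_J|=\sum_J\bigl|\phi_J'(x)-\phi_J'(y_{n(\cdot)})\bigr|\,|\dot x|\le|x-y_{n(\cdot)}|\,|\dot x|,$$

because $\sum_J|\phi_J''|\le1$ almost everywhere. Integration gives $A[t,t']\ge\sum_J\ell_J^2/32$. The Cauchy–Schwarz inequality completes the proof. $\blacksquare$

**Theorem 2.** If $P(1+H)\le1/192$, then (2) is asynchronously convergent. With $\eta=\min_n\eta_n$, every schedule satisfies

$$\|\mathbf z^t\|^2\le2(1-\eta/20)^k\|\mathbf z^0\|^2\qquad\text{for all }t\ge T_k.$$

*Proof:* The hypothesis gives $P\kappa\le1/2$.

First, consider one update of user $n$, measured at stage $r$. Let $e=y_n^r-x^r$, and let $\Delta$ be the value of $x$ at the end of the move minus $x^r$. Write $A'$ and $G'$ for the contributions of this move to $A$ and $G$. We claim that

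$$2G'\le p_n\Delta^2,\qquad \alpha_ne^2\le4A'+8p_n\Delta^2. \tag{6}$$

By symmetry, assume $e\ge0$. During the move $x$ increases, while $\xi=y_n-x^r$ decreases from $e$ to $(1-\eta_n)e$. Thus $x-y_n\le\Delta-\xi$, and

$$G'\le c_n\int_{(1-\eta_n)e}^{e}(\Delta-\xi)_+\,d\xi.$$

The right side vanishes if $\Delta\le0$. For $0\le e\le\Delta$, it equals $\alpha_ne(\Delta-(1-\eta_n/2)e)\le p_n\Delta^2/2$. For $e\ge\Delta$, it is nonincreasing in $e$. This proves the first inequality. The second follows from $\alpha_n\le2p_n$ and

$$A'\ge c_n\int_{(1-\eta_n)e}^{e}(\xi-\Delta)\,d\xi\ge\frac{\alpha_ne^2}2-\alpha_ne\Delta\ge\frac{\alpha_ne^2}4-\alpha_n\Delta^2.$$

Second, we sum over updates. For each user, the time intervals from a measurement to the end of the corresponding move do not overlap. Lemma 1 and (6) give $2G[0,T]\le P\kappa A[0,T]\le A[0,T]/2$ at every stage $T$. By (5), the quantities $A_k=A[T_k,\infty)$ satisfy $A_0\le\|\mathbf z^0\|^2$. Every move after $T_k$ uses a measurement taken at or after $T_{k-1}$, so the same argument gives

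$$2G[T_k,\infty)\le A_{k-1}/2. \tag{7}$$

Third, let $B=A_{k-1}-A_k$, and consider the last update of user $n$ completed by $T_k$. It was measured at a stage $r\ge T_{k-1}$ and left the level at $x^r+(1-\eta_n)e_n$, where $e_n$ is its value of $e$. Lemma 1 gives $|y_n^{T_k}-x^{T_k}|\le|e_n|+\sqrt{\kappa B}$ and $\Delta^2\le\kappa B$. By (6),

$$\sum_n\alpha_n\bigl(y_n^{T_k}-x^{T_k}\bigr)^2\le2(4B+8P\kappa B)+4P\kappa B\le18B.$$

Since $\mathbf z\perp\mathbf 1$, we have $\sum_nc_n(y_n-x)^2=\|\mathbf z-x\mathbf 1\|^2\ge\|\mathbf z\|^2$. Therefore

$$\eta\|\mathbf z^{T_k}\|^2\le18(A_{k-1}-A_k). \tag{8}$$

In particular, $\mathbf z^{T_k}\to\mathbf 0$. Now (5), (7), and (8) yield

$$A_k\le\frac9\eta(A_{k-1}-A_k)+\frac12A_{k-1},$$

so $A_k\le(1-\eta/20)A_{k-1}$. Finally, (5) gives $\|\mathbf z^t\|^2\le2A_k$ for $t\ge T_k$. $\blacksquare$

**Remark 2.** Consider any positive Pareto point, with exponents $\beta_n\le\beta$ and a common stepsize $\epsilon$. Then $P\le\epsilon/2$ and $H\le\min\{\beta,N\}$. The stepsize $\epsilon=1/(96(1+\min\{\beta,N\}))$ therefore tolerates unbounded delays, even when (3) fails.

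### C. Many Users

The constants in Theorems 1 and 2 are far apart. If one bound on the $\eta_n$ must serve any number of users, the gap can be reduced to a factor of at most four.

**Theorem 3.** Let $C\ge1$.

1. If $\eta_n<2/(C^2-C+2)$ for all $n$, then (2) is asynchronously convergent.
2. Fix $\eta$ with $8/(C^2+2C+5)<\eta<1$. If $\eta_n=\eta$ and $c_n=C/N$ for all $n$, then for all sufficiently large $N$ some periodic schedule diverges.

*Proof:* For part 2, choose $\mathcal S$ so that $c(\mathcal S)\to(1+C)/2$ as $N\to\infty$. The left side of (4) tends to $\eta(1+C)^2/(4(2-\eta))>1$.

For part 1, put $b=\max_n\eta_n/(1-\eta_n)$, so that $bC(C-1)<2$. Let $\theta=(C-1)/C^2$ and $g(k)=k-\theta k^2$. This function is concave, satisfies $0<g(k)\le k$ on $(0,C]$, and has

$$g(C)=1,\qquad g(C-k)-g(k)=1-2k/C.$$

List the events one at a time, with the actions of each stage before its measurements. Let $\hat y_m$ be the level that user $m$ will have after its pending action, or its current level if no action is pending. Define

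$$y_m^\pm=\max\{\pm y_m,\pm\hat y_m\},\qquad Y^\pm(\mathcal U)=\sum_{m\in\mathcal U}c_my_m^\pm,\qquad V=\max_{\pm,\ \mathcal U\ne\varnothing}\frac{Y^\pm(\mathcal U)}{g(c(\mathcal U))}.$$

Then $|x|\le V$ and $|y_m|\le V$ for all $m$.

Consider the instant after a measurement by a user $n\in\mathcal U$. Suppose that $V\le W$ held just before this measurement and at every other measurement still pending. Write $k=c(\mathcal U)$, $Y=Y^+(\mathcal U)$, and $E=Y-Wg(k)$.

If $\hat y_m>y_m$, then $\hat y_m-y_m=\frac{\eta_m}{1-\eta_m}(x^r-\hat y_m)$, where $x^r\le W$ is the pending measurement of user $m$. Hence $y_m^+-y_m\le b(W-y_m^+)$ in all cases. The new measurement does not affect the sums over sets that exclude $n$. By (1),

$$x\le Wg(C-k)-Y+b(Wk-Y)=W\Bigl(1-\frac{2k}C+b\theta k^2\Bigr)-(1+b)E.$$

By concavity of $g$,

$$y_n^+\ge\frac{Y-Wg(k-c_n)}{c_n}\ge W(1-2\theta k)+\frac E{c_n}.$$

Subtracting, we obtain

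$$y_n^+-x\ge W\delta_k+\Bigl(1+b+\frac1{c_n}\Bigr)E,\qquad \delta_k=\frac{k\,(2-b(C-1)k)}{C^2}>0. \tag{9}$$

The sum $Y^+(\mathcal U)$ can increase only at a measurement by some $n\in\mathcal U$ after which $y_n^+\le x$. Take $W$ to be the initial value of $V$. If $V$ ever exceeded $W$, the first such event would contradict (9) or its mirror image for $Y^-$. Thus $V$ is bounded.

Suppose that $W_0=\limsup V>0$. By symmetry, assume that $\limsup Y^+(\mathcal U)=W_0g(k)$ for some $\mathcal U$. There is a sequence of measurements by one user $n\in\mathcal U$ along which $Y\to W_0g(k)$ and $\limsup(y_n^+-x)\le0$. If $Y^+(\mathcal U)$ increases infinitely often, we select it from the increases. Otherwise, every level in $\mathcal U$ is eventually nonincreasing and equal to $y_n^+$. It then converges, and (2) gives $y_n-x\to0$ along that user's measurements.

For every $W>W_0$, inequality (9) applies to all late terms of this sequence. Passing to the limit and letting $W\downarrow W_0$ gives $0\ge W_0\delta_k$, a contradiction. $\blacksquare$

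**Remark 3.** For best response at a positive Pareto point with common exponent $\beta$, we have $C=\beta$ and $\eta_n=1/(1+\beta)$. Theorem 3, together with (3) for $\beta<1$, gives asynchronous convergence for all $N$ and all weights when $\beta<3$. It gives divergence for sufficiently many equally weighted users when $\beta>3+2\sqrt3\approx6.46$.

## IV. A Lower Bound for General Learning Rules

### A. Definitions

Section III leaves open whether nonlinear beliefs or filtered measurements could tolerate asynchrony without reacting slowly. We now allow each user its own *learning rule*, which is any deterministic map from its initial action and its measurements so far to its next action. We assume no continuity and no bound on memory.

**Definition 2.** The rule of user $n$ is *settling* if it satisfies R1. It has *response time* $L$, a positive integer, if it satisfies R2.

**R1:** After any history, if the other actions are held fixed and user $n$ keeps updating, then $x-y_n\to0$.

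**R2:** After any history, suppose that the current level is $y$ and that, for some $d>0$, the next $L$ measurements of $x$ are all at least $y+d$ or all at most $y-d$. Then the absolute changes of the level in these $L$ updates sum to at least $d/2$.

Both conditions involve only differences, so a user can satisfy them without knowing $\mu$. Condition R1 says that a user left alone attains the relation $\lambda_na_n=\beta_ns$, which holds at the target point for every $\mu$. Condition R2 asks for some reaction to a persistent discrepancy and does not prescribe its direction. The idea of describing asynchronous learners by axioms such as responsiveness appears in [15].

The Jacobi update is settling and has response time $\lceil1/\eta_n\rceil$. Any rule whose level lies in the convex hull of its last $L$ measurements, such as a moving average or a median, satisfies R2.

### B. The Lower Bound

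In the rest of this section, all users have exponent $\beta$ and weight $1/N$, so $\lambda_n=N\tau_n$. Then $c_n=c=\beta/N$, $h_n=h=c/(1+c)$, and

$$H=\frac{N\beta}{N+\beta},\qquad \tfrac12\min\{\beta,N\}\le H\le\min\{\beta,N\}.$$

**Theorem 4.** Consider $N\ge4$ equally weighted users with exponent $\beta$. Suppose that every user follows a settling rule with response time $L\le\beta H/800$. Then, from every initial profile outside one hyperplane, some schedule makes the actions unbounded.

*Proof:* Call users $1,\dots,K$ fast, where $K=\lfloor N/2\rfloor$, and let $\mathcal S$ be the set of remaining users. Write $\mathbf w=(x,y_1,\dots,y_K)$, with the inherited inner product. Set $M=\|\mathbf 1\|^2=1+Kc$ and $\bar w=\langle\mathbf 1,\mathbf w\rangle/M$. Since $\beta^2\ge\beta H\ge800$, we have $c(\mathcal S)\ge\beta/2\ge1$, and hence $M\le2c(\mathcal S)$.

*Step 1: A slowly decaying quantity.* In an ideal *forward sweep*, users $1,\dots,K$ in turn move until their level equals $x$. Its map is

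$$\Pi\mathbf w=(x_K,x_1,\dots,x_K),\qquad x_0=x,\quad x_i=\frac{x_{i-1}+cy_i}{1+c}.$$

It is a product of orthogonal projections and preserves both $\mathbf 1$ and $\bar w$. The *backward sweep* is $\Pi^*=R\Pi R$, where $R\mathbf w=-(x,y_K,\dots,y_1)$. Thus $R\Pi$ is self-adjoint. Its spectral radius on $\mathbf 1^\perp$ equals the norm $\sigma\le1$ of $\Pi$ on that subspace.

To estimate $\sigma$, take $x=0$ and $y_i=1+(i-1)h$, and subtract the mean $\bar w$ from all entries. The squared norm of this vector is at least $ch^2K(K^2-1)/12$. As in Theorem 1, the sweep lowers it by $Kh$. Since $K^2-1\ge N^2/9$ for $N\ge4$,

$$1-\sigma^2\le\frac{12}{ch(K^2-1)}\le\frac{108}{\beta H},\qquad \gamma:=\sigma^{2L}\ge1-\frac{108}{800}>\frac67. \tag{10}$$

If $x\le y_1\le\cdots\le y_K$, then $x_1\le\cdots\le x_K$, so the entries of $R\Pi\mathbf w$ are again nondecreasing. With consecutive differences as coordinates on $\mathbf 1^\perp$, the matrix of $R\Pi$ is therefore nonnegative. By the Perron–Frobenius theorem, its spectral radius has a nonnegative eigenvector. We obtain a nonzero $\mathbf v\perp\mathbf 1$ with nondecreasing entries such that

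$$\Pi\mathbf v=\sigma R\mathbf v,\qquad \Pi^*R\mathbf v=\sigma\mathbf v.$$

Normalize the first entry of $\mathbf v$ to $-1$, and define $\Lambda(\mathbf w)=\langle\mathbf v,\mathbf w\rangle$.

All entries of $\mathbf v$ are at least $-1$, and so are those of $\Pi\mathbf v$, which are averages of them. Hence the entries of $R\mathbf v$ lie in $[-1/\sigma,1]$. The two vectors $\mathbf 1/\sigma\pm R\mathbf v$ are nonnegative and have inner product $M/\sigma$ with $\mathbf 1$. They also satisfy

$$\bigl\langle\mathbf 1/\sigma\pm R\mathbf v,\ \Pi\mathbf w-\bar w\mathbf 1\bigr\rangle=\pm\sigma\Lambda(\mathbf w).$$

It follows that

$$\max_{1\le i\le K}x_i\ge\bar w+\frac{\sigma^2\Lambda(\mathbf w)}M,\qquad \min_{1\le i\le K}x_i\le\bar w-\frac{\sigma^2\Lambda(\mathbf w)}M. \tag{11}$$

*Step 2: The schedule with ideal sweeps.* A *cycle* has four parts.

1. The fast users make a forward sweep, during which every user in $\mathcal S$ measures once.
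2. The users in $\mathcal S$ whose pending actions raise $x$ act. Let $Q^+$ be the total increase.
3. The fast users make a backward sweep.
4. The remaining users in $\mathcal S$ act. Let $Q^-\ge0$ be the total decrease of $x$.

A cycle changes $\bar w$ by $(Q^+-Q^-)/M$ and changes $\Lambda$ to

$$\sigma^2\Lambda+\sigma Q^++Q^-\ \ge\ \sigma^2(\Lambda+Q^++Q^-). \tag{12}$$

Thus every move of a user in $\mathcal S$ contributes positively, whichever direction its rule selects.

An *epoch* consists of $L$ cycles. Suppose that it begins with values $\Lambda_0>0$ and $\bar w_0$. A user in $\mathcal S$ whose level is then at most $\bar w_0$ measures at the largest $x_i$ in every cycle of the epoch. Every other user in $\mathcal S$ measures at the smallest $x_i$.

Let $Q$ be the sum of $Q^++Q^-$ over the epoch. At the start of each cycle, $\sigma^2\Lambda\ge\gamma\Lambda_0$ and $|\bar w-\bar w_0|\le Q/M$. Put $d=(\gamma\Lambda_0-Q)/M$. If $d>0$, then by (11) each user in $\mathcal S$ receives $L$ measurements on one side of its starting level, all at distance at least $d$. By R2,

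$$Q\ge\frac{c(\mathcal S)\,d}2\ge\frac{\gamma\Lambda_0-Q}4.$$

Therefore $Q\ge\gamma\Lambda_0/5$, and this also holds if $d\le0$. By (10) and (12), the epoch ends with

$$\Lambda\ge\gamma(\Lambda_0+Q)\ge\gamma\Bigl(1+\frac\gamma5\Bigr)\Lambda_0\ge\frac{246}{245}\Lambda_0. \tag{13}$$

*Step 3: Actual sweeps.* In its turn, let each fast user update at least once and continue until $|x-y_i|\le\delta$. By R1, this takes finitely many updates. The user's moves preserve $x+cy_i$, so they preserve $\bar w$, and their result is within distance $\delta$ of the ideal projection.

Projections are nonexpansive. Every partial sweep is therefore within $K\delta$ of the ideal one from the same starting point. The bounds on the measurements and relations (12) and (13) then hold up to errors $O(\delta)$, with constants depending only on $N,\beta,L$. Here $Q^\pm$ denote the actual moves, so no continuity of the rules is used. Choosing $\delta$ small enough in each epoch multiplies $\Lambda$ by at least $1.004$ per epoch.

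Every user updates in every cycle, so the construction is a schedule. If $\Lambda$ is initially negative, we use its mirror image. By (1), $\Lambda$ is a linear function of the levels with coefficient $c\ne0$ on each user in $\mathcal S$. The excluded profiles, those with $\Lambda=0$, thus form a hyperplane. $\blacksquare$

### C. Optimal Response Time at the Pareto Boundary

The preceding results determine the order of the best response time and separate it from the synchronous case.

**Theorem 5.** Consider $N\ge4$ equally weighted users with exponent $\beta\ge1$.

1. The Jacobi update with common stepsize $\epsilon\in(0,1]$ is asynchronously convergent if $\epsilon\le1/(96(1+H))$, and is not if $\epsilon>16/(1+H)$.
2. The least common response time $L^*$ of an asynchronously convergent profile of settling rules satisfies
$$\frac{\beta H}{800}<L^*\le\bigl\lceil96(1+\beta)(1+H)\bigr\rceil.$$
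In particular, $L^*=\Theta(\beta\min\{\beta,N\})$.
3. If $N>\beta$, some settling rule with response time $\lfloor\log_2(1+\beta)\rfloor+1$ converges under the synchronous schedule when all users follow it.

*Proof:* We have $P=\beta\epsilon/(2+2\beta-\epsilon)\in[\epsilon/4,\epsilon/2]$, so part 1 follows from Theorems 1 and 2. Part 2 follows from Theorem 4 and part 1, because the Jacobi update has response time $\lceil(1+\beta)/\epsilon\rceil$.

For part 3, let $L$ be the stated value, and choose $\rho\in(0,1)$ with $(1+\rho)^L=1+\beta$. Each user sets its level to an average of its last $L$ measurements, giving weight $\binom Li\rho^i/\beta$ to the $i$th most recent. Missing measurements are replaced by its initial level. The weights sum to one, so R2 holds.

When the other users are fixed, let $y^\circ$ be the level at which $x=y_n$. Then $x-y^\circ=-c(y_n-y^\circ)$. After $L$ updates, each new value of $|y_n-y^\circ|$ is at most $c$ times the largest of the previous $L$ values. Since $c<1$, R1 holds.

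Under the synchronous schedule, (1) gives $\sum_{i=0}^L\binom Li\rho^ix^{t-i}=0$ for $t\ge L$. The characteristic polynomial is $(\xi+\rho)^L$. Hence $x^t\to0$, and all levels tend to zero. $\blacksquare$

### D. Discussions

*1) Comparison of timing models:* Table I compares the three models for the game of Theorem 5.

**Table I. Equally weighted users with exponent $\beta\ge1$ and $N\ge4$.**

| Timing | Best response | Largest safe stepsize in $(0,1]$ | Response time of settling rules |
|---|---|---|---|
| Synchronous | Converges for all $\beta$ [1] | $1$ | $O(\log(1+\beta))$ if $N>\beta$ |
| Definition 1 | Converges if $\beta<3$; can diverge if $\beta>3+2\sqrt3$ and $N$ is large | $\Theta(1/\min\{\beta,N\})$ | $\Theta(\beta\min\{\beta,N\})$ |
| All components separately outdated [4] | Converges iff $\beta<N/(N-2)$ | None if $\beta\ge N/(N-2)$ | Not studied here |

*2) Response time and convergence time:* For the Jacobi update with a common $\eta$, an initial error with $x=0$ decays by exactly the factor $1-\eta$ per synchronous round. Together with Theorems 2 and 5, this shows that the best common stepsize that is safe under all schedules needs $\Theta(\beta\min\{\beta,N\})$ rounds to halve the error in the worst case. Synchronous best response needs $\Theta(\beta)$ rounds. For general rules, Theorem 4 bounds the response time only. It does not cover protocols that may wait indefinitely for a signal encoded in the state, since these violate R1 or R2.

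## V. Conclusion

We have shown that the stability of the Pareto boundary in Type II games depends on synchronized updating. When users alternate between measuring and acting at arbitrary times, the product $P(1+H)$ governs convergence of the Jacobi update up to an absolute constant. For $N\ge4$ equally weighted users with exponent $\beta\ge1$, deterministic settling rules that converge under all schedules need a response time of order $\beta\min\{\beta,N\}$, and the Jacobi update attains it. We have not determined the exact threshold. In particular, it remains open whether $p(\mathcal S)(1+h(\mathcal F))<1$ for all partitions is sufficient for asynchronous convergence.
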